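\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\diag}{diag}

\title{Approximate Concentration Updates Can Make the Error of EM Unbounded
for Mixtures of von Mises-Fisher Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixtures of von Mises-Fisher distributions are commonly fitted by an EM
algorithm that updates the concentrations by an approximate formula. The
penalized maximum likelihood estimator is known to be strongly consistent. We
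show that this guarantee cannot be extended to the algorithm. For every inexact
update that is a fixed continuous function of the mean resultant length and
vanishes at zero, there are two-component mixtures, with one small weight, for
which all fixed points are arbitrarily far from the truth in large samples. The
standard formula errs by less than $1/2$, yet its fixed points are inconsistent
for every non-uniform mixture. For a cluster of small weight $w$ on a uniform
background, we determine where this formula leads when the algorithm is started
at the truth. In large samples and after sufficiently many iterations, the
fitted concentration has order $1/w$ and the fitted weight has order
$w^{(d+1)/2}$, with explicit constants as $w\to0$. The results hold on the unit
sphere in $\R^d$ for every fixed $d\ge2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Observations that record a direction are points of the unit sphere, and the von
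Mises-Fisher (vMF) family is the basic parametric model for them
\citep{Mardia2000}. Finite vMF mixtures became a standard clustering tool
through the work of \citet{Banerjee2005}, who fitted them by the
Expectation-Maximization (EM) algorithm. \citet{Sra2016} reviews their use in
machine learning.

The likelihood of a vMF mixture has no finite maximum. \citet{Ng2020} added a
penalty on the concentrations and proved strong consistency of the maximizer of
the penalized likelihood. To compute the estimator, he adapted the algorithm of
\citet{Banerjee2005}. An exact M-step would invert a ratio of Bessel functions,
and both algorithms replace the inverse by a rational function. This leaves
open whether the consistency theorem extends, at least approximately, to the
estimate that is actually computed.

The inversion problem has been studied closely. \citet{Tanabe2007} and
\citet{Hornik2014a} bounded the inverse, and their bounds show that the error
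of the rational formula is uniformly bounded. \citet{Sra2012} and
\citet{Song2012} improved the formula by a fixed number of Newton or Halley
steps. \citet{Hornik2014b} review these methods, and \citet{Kasarapu2015}
compare several of them with minimum message length estimates. The error
bounds in this literature concern a single M-step. We know of no analysis of
how the error accumulates over the iterations.

General EM theory suggests that it can be amplified. The local rate of EM is the
fraction of missing information \citep{Dempster1977}. Perturbing an EM map with
contraction factor $\lambda$ by $\epsilon$ moves its iterates by at most
$\epsilon/(1-\lambda)$, a principle that \citet{Balakrishnan2017} apply to
sampling error. EM is also known to be slow when a weight is small
\citep{Naim2012} or when components coincide \citep{Dwivedi2020}. The
perturbation bound is local and one-sided, however. It does not say whether an
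accurate fixed point exists once the bound is large, or where the iterates go
instead.

In this paper we answer these two questions. We first observe that the standard
formula is inconsistent for every non-uniform mixture
(Theorem~\ref{thm:incons}). We then prove a lower bound for all continuous
updates that depend only on the mean resultant length
(Theorem~\ref{thm:lower}). For two components on different axes, an update
error of order $\epsilon$ produces an estimation error of exact order
$\epsilon/w$ as long as this ratio is small, where $w$ is the smaller weight.
Over all two-component mixtures, the error of the best fixed point is unbounded
unless the update is exact. For the standard formula, we also show that nearly
coincident components repel each other when the data are close to one
non-uniform vMF distribution (Theorem~\ref{thm:repel}). Our main example
(Theorem~\ref{thm:limit}) follows a rare component on a uniform or nearly
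uniform background from its true value to a spurious spike, whose weight,
direction and concentration we determine to first order.

Section~\ref{sec:background} defines the algorithm and
Section~\ref{sec:incons} shows its inconsistency. Section~\ref{sec:size}
contains the main results. Section~\ref{sec:sim} relates them to published
simulations, and Section~\ref{sec:disc} discusses their scope. All proofs are in
the Appendix.

\section{Background}
\label{sec:background}

Fix $d\ge2$, and let $\nu$ be the uniform probability measure on $\Sp$. We index
a vMF distribution with mean direction $\mu$ and concentration $\kappa$ by
$\xi=\kappa\mu\in\R^d$. Its density with respect to $\nu$ and its mean are
\[
 f_\xi(x)=\exp\{\xi^Tx-\Lambda(\xi)\},\qquad
 m(\xi)=\nabla\Lambda(\xi)=A(\kappa)\mu ,
\]
where $\Lambda(\xi)=\log\int\exp(\xi^Tx)\,d\nu(x)$ and $A=I_{d/2}/I_{d/2-1}$.
The map $m$ is a diffeomorphism from $\R^d$ onto the open unit ball, and
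\begin{equation}
\label{eq:riccati}
 A'(\kappa)=1-A(\kappa)^2-(d-1)A(\kappa)/\kappa>0,\qquad\kappa>0
\end{equation}
\citep{Schou1978,Mardia2000}. Let $\Omega_p$ be the set of
$\gamma=(\pi_k,\xi_k)_{k=1}^p$ with positive weights summing to one, and write
$\kappa_k=|\xi_k|$ and $g_\gamma=\sum_k\pi_kf_{\xi_k}$. The observations are
independent with density $g_0=g_{\gamma_0}$, where
$\gamma_0=(\pi_k^0,\xi_k^0)_k$. Their empirical distribution is $P_n$.

An \emph{update rule} is a continuous function $G:[0,1)\to[0,\infty)$ with
$G(0)=0$. Its error, in scalar and vector form, is
\[
 b_G(\kappa)=G(A(\kappa))-\kappa,\qquad \beta_G(\kappa\mu)=b_G(\kappa)\mu .
\]
The exact rule is $G=A^{-1}$. The rule of \citet{Banerjee2005}, which
\citet{Ng2020} also uses, is
\[
 B(\rho)=\frac{\rho(d-\rho^2)}{1-\rho^2}.
\]
We abbreviate $b=b_B$ and $\beta=\beta_B$. The vector form
$\cB(y)=y(d-|y|^2)/(1-|y|^2)$ of this rule is a diffeomorphism from the open
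unit ball onto $\R^d$, and $\cB(m(\xi))=\xi+\beta(\xi)$.

Let $P$ be a distribution on $\Sp$ other than a point mass, and let $\tau\ge0$.
One iteration maps $\gamma$ to $F_{P,\tau}(\gamma)=(\pi_k',\xi_k')_k$, where
\begin{equation}
\label{eq:em}
 \pi_k'=\pi_k\int\frac{f_{\xi_k}}{g_\gamma}\,dP,\qquad
 y_k=\frac{\pi_k}{\pi_k'}\int x\,\frac{f_{\xi_k}}{g_\gamma}\,dP,\qquad
 \xi_k'=G\Big(\big(|y_k|-\tau/\pi_k'\big)_+\Big)\frac{y_k}{|y_k|},
\end{equation}
and $\xi_k'=0$ if $y_k=0$. The sample map is $F_n=F_{P_n,\tau_n}$, with
$\tau_n=\psi_n/n$. For $G=B$ this is the iteration in Section~4.3 of
\citet{Ng2020} for the penalty $-\psi_n\sum_k\kappa_k$, and $\psi_n=0$ gives the
iteration of \citet{Banerjee2005}. We assume throughout that $\psi_n\ge0$ and
$\psi_n/n\to0$ almost surely. This covers both choices suggested by Ng, namely a
constant or the sample circular variance divided by $n$.

The population map is $F=F_{P_0,0}$, where $dP_0=g_0\,d\nu$. A \emph{run} is a
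sequence of iterates of $F_n$. If a run converges in $\Omega_p$, its limit is a
fixed point. A lower bound for all fixed points therefore applies to every
convergent run, however it is initialized.

\section{Inconsistency of the Standard Update}
\label{sec:incons}

The standard formula always overestimates the concentration, and it does so by
a small amount.

\begin{lemma}
\label{lem:b}
For every $\kappa>0$ we have $0<b(\kappa)<1/2$ and $b'(\kappa)>0$. Moreover,
$b(\kappa)\to1/2$ as $\kappa\to\infty$.
\end{lemma}

The boundedness of $b$ and its limit are known; see \citet{Hornik2014a}. We also
need its sign and monotonicity, so we give a full proof. It compares $b$ with a
nullcline of \eqref{eq:riccati}, a technique used for Bessel ratios by
\citet{Ruiz2016}.

The exact population EM map leaves $\gamma_0$ unchanged. With the rule $B$, it
raises each $\kappa_k^0$ by $b(\kappa_k^0)$, and this has the following
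consequence.

\begin{theorem}
\label{thm:incons}
Let $G=B$, and let $\gamma_0\in\Omega_p$ have at least one positive
concentration. There is an open set $\cN\subset\Omega_p$, containing $\gamma_0$
and all its relabellings, such that almost surely $F_n(\cN)\cap\cN=\emptyset$
for all large $n$. In particular, $\cN$ contains no fixed point of $F_n$.
\end{theorem}

Lemma~\ref{lem:b} might suggest that the asymptotic bias is at most about $1/2$.
The next section shows that there is no bound of this kind.

\section{Size of the Error}
\label{sec:size}

\subsection{A Lower Bound for Every Update Rule}

Let $p=2$ and $g_0=(1-w)f_{\xi_1^0}+wf_{\xi_2^0}$, with $0<w\le1/2$. We measure
the error of $\gamma$ by
\[
 \Delta(\gamma)=|\log(\pi_2/w)|+|\xi_1-\xi_1^0|+|\xi_2-\xi_2^0| .
\]
Let $\Delta_n$ be the infimum of $\Delta$ over all fixed points of $F_n$, with
$\Delta_n=\infty$ if there are none. Thus $\Delta_n$ is the error of an oracle
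that chooses the best fixed point and the best labelling. For $0<\delta\le1$,
put $\mathcal I_k=\{\kappa\ge0:|\kappa-\kappa_k^0|\le\delta\}$ and
\[
 \underline\epsilon=\max_{k=1,2}\ \min_{\mathcal I_k}|b_G|,\qquad
 \overline\epsilon=\max_{k=1,2}\ \max_{\mathcal I_k}|b_G| .
\]

\begin{theorem}
\label{thm:lower}
Let $\xi_1^0$ and $\xi_2^0$ be linearly independent. There are constants
$c,C>0$, depending only on $d$, $\xi_1^0$ and $\xi_2^0$, such that the following
hold for every update rule $G$, every $w\in(0,1/2]$ and every $\delta\in(0,1]$.
\begin{enumerate}
\item[(a)] Almost surely,
$\liminf_n\Delta_n\ge c\min(\delta,\underline\epsilon/w)$.
\item[(b)] If $\overline\epsilon\le c\delta w$, then almost surely
$\limsup_n\Delta_n\le C\overline\epsilon/w$.
\item[(c)] Suppose that $b_G(\kappa_1^0)\ne0$, and let $K>0$ be smaller than the
distance from $\xi_2^0$ to the line $\R\xi_1^0$. If $w$ is sufficiently small,
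then almost surely $\Delta_n\ge K$ for all large $n$.
\end{enumerate}
\end{theorem}

When $\underline\epsilon$ and $\overline\epsilon$ are both of order $\epsilon$
and $\epsilon/w$ is small, parts (a) and (b) show that the best fixed point has
error of exact order $\epsilon/w$. The accuracy required of the M-step is thus
proportional to the weight of the smaller component.

Part (c) gives the unboundedness. If $G\ne A^{-1}$, choose $\kappa_1^0$ with
$b_G(\kappa_1^0)\ne0$, and take $\xi_2^0$ orthogonal to $\xi_1^0$ and of length
$2K$. For small $w$, every fixed point then has error at least $K$ in large
samples. Here $K$ is arbitrary, however close $G$ is to $A^{-1}$. For the exact
rule, in contrast, part (b) gives $\Delta_n\to0$.

\subsection{Overlapping Components}

The standard formula also fails qualitatively when no weight is small. Put
$\pi_{\min}=\min_k\pi_k$ and
\[
 \diam\gamma=\max_{j,k}|\xi_j-\xi_k|,\qquad
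 \spr\gamma=\sum_{j,k}\pi_j\pi_k|\xi_j-\xi_k| .
\]
The spread $\spr\gamma$ is small when most of the weight lies on nearly
coincident components. In the next result the fitted number of components need
not equal the true number.

\begin{theorem}
\label{thm:repel}
Let $G=B$, and fix $\xi_0\ne0$ and $K>0$. There are constants $c,C>0$, depending
only on $d$, $\xi_0$ and $K$, with the following property. Suppose that
$\int|g_0-f_{\xi_0}|\,d\nu\le c$. Then almost surely, for all large $n$,
\[
 \diam F_n(\gamma)\ge(1+c)\diam\gamma-C\tau_n/\pi_{\min}
\]
for every $p$ and every $\gamma\in F_n(\Omega_p)$ such that
$\max_k\kappa_k\le K$, $\spr\gamma\le c$ and $\tau_n\le c\,\pi_{\min}$.
\end{theorem}

Suppose that $\psi_n\to0$, and consider a fixed point with weights at least
$1/n$ and concentrations at most $K$. For large $n$, it has either diameter at
most $C\psi_n/c$ or spread greater than $c$. For example, let the truth be the
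equally weighted mixture with parameters $\xi_0\pm v$, where $v$ is small. Such
a fixed point either merges the components asymptotically or separates them by
a distance that does not shrink with $v$.

\subsection{Long-Run Behaviour of a Rare Component}

We now determine where the standard algorithm goes when it starts at the truth.
Fix $\xi_*=\kappa_*\mu_*$ with $\kappa_*>0$, and let
\[
 g_0=(1-w)f_{\xi_1^0}+wf_{\xi_*}.
\]
We consider two cases. Each specifies a unit vector $\omega$ and a number $r>0$.
\begin{enumerate}
\item[(i)] \emph{Uniform background.} Here $\xi_1^0=0$, $\omega=\mu_*$ and
\[
 r=w\{f_{\xi_*}(\mu_*)-1-dA(\kappa_*)\}.
\]
The expression in braces is positive by Lemma~\ref{lem:resid}.
\item[(ii)] \emph{Nearly uniform background.} Here $\omega$ is any fixed unit
vector other than $-\mu_*$, and
\[
 \xi_1^0=-\kappa_1^0\omega,\qquad r=b(\kappa_1^0),\qquad 0<w\le r^{(d+1)/2}.
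\]
\end{enumerate}
Thus $r\to0$ means $w\to0$ in case (i) and $\kappa_1^0\to0$ in case (ii). Put
$C_d=2^{d-2}\Gamma(d/2)/\Gamma(1/2)$.

\begin{theorem}
\label{thm:limit}
Let $G=B$, $p=2$ and $\eta>0$. In either case, if $r$ is sufficiently small,
there are an open neighbourhood $\cN$ of $\gamma_0$ in $\Omega_2$ and an integer
$T$ with the following property. If the data are drawn from any mixture in
$\cN$, then almost surely, for all large $n$, every run started in $\cN$
satisfies
\[
 |r\kappa_2-1|<\eta,\qquad
 \Big|\frac{\pi_2}{C_d\,r^{(d+1)/2}}-1\Big|<\eta,\qquad
 |\mu_2-\omega|<\eta
\]
at every iteration after the $T$th, where $\mu_2=\xi_2/\kappa_2$.
\end{theorem}

The theorem applies in particular to a run started at a strongly consistent
estimator, such as the exact penalized maximizer, suitably labelled. In case (i)
the direction remains correct, but $\kappa_2/\kappa_*\to\infty$ and
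$\pi_2/w\to0$ as $w\to0$. For $d=3$ and $\kappa_*=5$, the leading terms are
$\kappa_2\approx0.15/w$ and $\pi_2\approx44w^2$. In case (ii) the fitted
component moves to the point opposite the mean direction of the background. Its
angular error can be arbitrarily close to $180$ degrees.

The constants have a simple origin. Let $u=1/\kappa_2$, let $\alpha=(d-1)/2$,
and let $h$ be $2^{-\alpha}$ times the peak height of $\pi_2f_{\xi_2}$. We show
that near $\omega$, for small $u$ and $h$, the iteration is a perturbed
discretization of the Lotka--Volterra system
\[
 \dot u=\tfrac12u(h-u),\qquad
 \dot h=h\big\{r-h+\tfrac\alpha2(u-h)\big\},
\]
whose equilibrium is $u=h=r$. The term $-u^2/2$ comes from the limiting error
$1/2$ in Lemma~\ref{lem:b}. We control the perturbation with Volterra's
classical Lyapunov function; see \citet{Goh1977}.

\section{Comparison with Published Simulations}
\label{sec:sim}

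Table~1 of \citet{Ng2020} gives the mean absolute error of the algorithm for a
concentration of $10$ in an equally weighted two-component mixture. When $n$
doubles from $500$ to $1000$, the error falls from $1.594$ to $1.410$ for $d=2$,
from $1.345$ to $1.299$ for $d=3$, and from $0.868$ to $0.842$ for $d=4$. These
are reductions of about $12$, $3$ and $3$ percent, whereas an error of order
$n^{-1/2}$ would fall by $29$ percent. The levelling off agrees with
Theorem~\ref{thm:incons}. We have not rerun the experiments, and we do not claim
that the approximation is its only cause.

\section{Discussion}
\label{sec:disc}

Consistency of the penalized estimator does not pass to the standard algorithm.
Replacing $B$ by a more accurate continuous formula changes the weights at which
the problem appears, but leaves the worst-case error unbounded.

The lower bound applies to fixed functions of the mean resultant length $\rho$.
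It does not apply to solving $A(\kappa)=\rho$ to convergence, or to updates that
use the current concentration. For instance, one may take a single step
$\kappa'=\kappa\rho/A(\kappa)$ of the iteration of \citet{Tanabe2007} from the
current $\kappa>0$. The function $A$ increases, and $A(\kappa)/\kappa$ decreases
by \eqref{eq:kA} below and Lemma~\ref{lem:b}. Hence $\kappa'$ lies between
$\kappa$ and $A^{-1}(\rho)$. The step therefore does not decrease the concave
M-step objective, and it is stationary only at the exact solution.

Our results are asymptotic in $n$ for fixed $d$. We have not quantified the
sample size or the number of iterations in Theorem~\ref{thm:limit}, and both may
be very large, especially in case (ii). That theorem confines a run to a small
region without asserting convergence to a point. We have also not analysed
early stopping.

\appendix
\section{Proofs}

\subsection{Proofs of Lemma~\ref{lem:b} and Theorem~\ref{thm:incons}}

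\begin{proof}[Proof of Lemma~\ref{lem:b}]
Regard $b$ as a function of $\rho=A(\kappa)\in(0,1)$. Since
$B(\rho)=\rho+(d-1)\rho/(1-\rho^2)$ and $\kappa=B(\rho)-b$, equation
\eqref{eq:riccati} becomes
\begin{equation}
\label{eq:kA}
 \kappa A'(\kappa)=(1-\rho^2)(\rho-b).
\end{equation}
In particular, $b<\rho$. Substituting \eqref{eq:kA} into
$db/d\rho=B'(\rho)-1/A'(\kappa)$ gives
\begin{equation}
\label{eq:ode}
 (1-\rho^2)^2\frac{db}{d\rho}=N(\rho)-\frac{(d-1)b}{\rho-b},\qquad
 N(\rho)=\rho^2(d-2+\rho^2).
\end{equation}
Hence $db/d\rho$ has the sign of $b^*-b$, where $b^*=\rho N/(d-1+N)$. The
function $b^*$ has positive derivative on $(0,1)$, with $b^*(0)=0$ and
$b^*(1)=1/2$.

It follows that $b-b^*$ has negative derivative wherever it is nonnegative. If
it were nonnegative at some $\rho_1$, it would be positive and decreasing on
$(0,\rho_1)$. This is impossible, because it tends to zero as $\rho\to0$. Thus
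$b<b^*<1/2$ and $db/d\rho>0$, which also gives $b>0$. Finally, if the limit of
$b$ at $\rho=1$ were below $1/2$, the right side of \eqref{eq:ode} would have a
positive limit. Integration would then show that $b$ is unbounded, a
contradiction.
\end{proof}

The following lemma is used in passing from the population to the sample.

\begin{lemma}
\label{lem:cont}
The map $(P,\tau,\gamma)\mapsto F_{P,\tau}(\gamma)$ is continuous, with the weak
topology on $P$. Almost surely, $F_n\to F$ uniformly on compact subsets of
$\Omega_p$, and every limit point in $\Omega_p$ of fixed points of $F_n$ as
$n\to\infty$ is a fixed point of $F$.
\end{lemma}

\begin{proof}
The integrands in \eqref{eq:em} are jointly continuous in $(x,\gamma)$ and the
sphere is compact. So $\pi_k'>0$ and $y_k$ are continuous in $(P,\gamma)$. We
have $|y_k|<1$ because $P$ is not a point mass. The formula for $\xi_k'$ is
continuous, including at $y_k=0$, because $G$ is continuous and $G(0)=0$. The
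remaining assertions follow because almost surely $P_n\to P_0$ weakly and
$\tau_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:incons}]
Let $\bar\kappa(\gamma)=\sum_k\pi_k\kappa_k$. At $\gamma_0$ the population update
has $\pi_k'=\pi_k^0$ and $y_k=m(\xi_k^0)$. Therefore
\[
 \bar\kappa(F(\gamma_0))-\bar\kappa(\gamma_0)
 =\sum_k\pi_k^0b(\kappa_k^0)=:4\sigma>0,
\]
and the same holds at each relabelling. Choose a relatively compact open set
$\cN$ containing these points, on which $\bar\kappa<\bar\kappa(\gamma_0)+\sigma$
and $\bar\kappa\circ F>\bar\kappa(\gamma_0)+3\sigma$. By Lemma~\ref{lem:cont},
$\bar\kappa\circ F_n>\bar\kappa(\gamma_0)+2\sigma$ on $\cN$ for all large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Write $\pi=\pi_2$. For the population update put $\zeta_k=m^{-1}(y_k)$, so that
$\xi_k'=\zeta_k+\beta_G(\zeta_k)$. Both $\xi_k'$ and $\beta_G(\zeta_k)$ are
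scalar multiples of $\zeta_k$.

\medskip\noindent\emph{An inequality for fixed points.}
Let $\gamma$ be a fixed point of $F$ with $\Delta=\Delta(\gamma)\le K$ and
$\pi\le3/4$. Constants $C_K$ depend only on $K$, $d$, $\xi_1^0$ and $\xi_2^0$.
We have
\[
 \frac{g_0}{g_\gamma}=\frac{1-w}{1-\pi}\,\frac{f_{\xi_1^0}}{f_{\xi_1}}\,J,
 \qquad
 J=\frac{1+\frac{w}{1-w}f_{\xi_2^0}/f_{\xi_1^0}}
        {1+\frac{\pi}{1-\pi}f_{\xi_2}/f_{\xi_1}} .
\]
Since $|\pi-w|\le e^Kw\Delta$, we have $|\log J|\le C_Kw\Delta$ on the sphere.
The vector $y_k$ is the mean of the density proportional to
$Jf_{\xi_k+\xi_1^0-\xi_1}$, so it is within $C_Kw\Delta$ of
$m(\xi_k+\xi_1^0-\xi_1)$. Both vectors are means of densities bounded by $C_K$.
They therefore lie in a fixed closed ball of radius less than one, on which
$m^{-1}$ is Lipschitz. Hence
\[
 |\zeta_k-(\xi_k+\xi_1^0-\xi_1)|\le C_Kw\Delta,\qquad k=1,2 .
\]
At a fixed point $\xi_k-\zeta_k=\beta_G(\zeta_k)$, and we obtain
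\begin{equation}
\label{eq:key}
 |\beta_G(\zeta_1)-\beta_G(\zeta_2)|\le 2C_Kw\Delta,\qquad
 |\zeta_1-\xi_1^0|\le C_Kw\Delta .
\end{equation}

\medskip\noindent\emph{Part (a).}
Choose $c_0\le1/3$ so small that on the compact set $\{\Delta\le c_0\}$ the
vectors $\xi_1,\xi_2$ are linearly independent. On this set $\pi\le3/4$, and the
angle between the lines $\R\xi_1$ and $\R\xi_2$ is bounded away from zero. At a
fixed point of $F$ in this set, $\beta_G(\zeta_k)$ lies on $\R\xi_k$. So
\eqref{eq:key} gives
\[
 |\beta_G(\zeta_1)|+|\beta_G(\zeta_2)|\le C'w\Delta ,
\]
and consequently $|\zeta_k-\xi_k^0|\le(1+C')\Delta$. If $(1+C')\Delta\le\delta$,
then $|\zeta_k|\in\mathcal I_k$ for both $k$, and
$\underline\epsilon\le C'w\Delta$. Thus every fixed point of $F$ satisfies
$\Delta\ge c\min(\delta,\underline\epsilon/w)$ for a suitable $c\le c_0$.
Lemma~\ref{lem:cont} and compactness of $\{\Delta\le c_0\}$ give (a).

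\medskip\noindent\emph{Part (b).}
Introduce coordinates $z=(z_0,z_1,z_2)\in\R^{1+2d}$ by
\[
 \pi=we^{z_0},\qquad \xi_1=\xi_1^0+wz_1,\qquad \xi_2=\xi_2^0+z_2 .
\]
Put $L=g_0/g_\gamma$, so that $\pi'/\pi=\int f_{\xi_2}L\,d\nu$. The vector
$(\pi'/\pi-1,\ \zeta_1-\xi_1,\ \zeta_2-\xi_2)$ does not involve $G$ and is smooth
in $(z,w)$ on $\{|z|\le1/3\}\times[0,1/2]$. It vanishes when $z=0$ and when
$w=0$, because then $L=1$. It therefore equals $w\Phi_w(z)$ with $\Phi$ jointly
smooth, and
\[
 \Phi_w(z)=-H_wz+O(|z|^2)
\]
uniformly in $w$, for a matrix $H_w$ that is continuous in $w$.

We compute $H_w$. Let $\Sigma_k$ be the covariance matrix of $f_{\xi_k^0}$, and
set
\[
 S=\big(f_{\xi_2^0}-f_{\xi_1^0},\ (x-m(\xi_1^0))f_{\xi_1^0},\
 (x-m(\xi_2^0))f_{\xi_2^0}\big),\qquad D_w=\diag(1,(1-w)I,I).
\]
To first order in $z$, we have $L-1=-wS^TD_wz/g_0$ and
\[
 \zeta_k-\xi_k=\Sigma_k^{-1}\int(x-m(\xi_k^0))f_{\xi_k^0}(L-1)\,d\nu .
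\]
Also, $\int g_\gamma(L-1)\,d\nu=0$ gives
$\pi'/\pi-1=(1-\pi)\int(f_{\xi_2}-f_{\xi_1})(L-1)\,d\nu$. Hence
\[
 H_w=\diag(1-w,\Sigma_1^{-1},\Sigma_2^{-1})
 \Big(\int\frac{SS^T}{g_0}\,d\nu\Big)D_w ,
\]
first for $w>0$ and then, by continuity, for $w=0$.

The coordinates of $S$ are linearly independent. Indeed, a linear relation has
the form $\ell_2(x)\exp(v^Tx)=\ell_1(x)$ on the sphere, with $\ell_1,\ell_2$
affine and $v=\xi_2^0-\xi_1^0\ne0$. If $\ell_2\ne0$, restrict to a great circle
through $v/|v|$ on which $\ell_2$ does not vanish identically. Then
$\exp(|v|\cos\theta)$ is a ratio of trigonometric polynomials. This contradicts
its growth as $\theta\to i\infty$. So $\ell_1=\ell_2=0$, and the relation is
trivial. It follows that $H_w^{-1}$ exists and is bounded on $[0,1/2]$.

By Lemma~\ref{lem:cont}, for fixed $w$ the fixed point equation of $F_n$ can be
written as $\Phi_w(z)+e_n(z)=0$, where $e_n$ is continuous and
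\[
 e_n(z)=w^{-1}\big(0,\beta_G(\zeta_1),\beta_G(\zeta_2)\big)+o(1)
\]
uniformly in $z$ as $n\to\infty$. There is $c_1\in(0,1/3]$ such that
$|z|\le c_1\delta$ implies $|\zeta_k|\in\mathcal I_k$ for both $k$. On a ball
$|z|\le\varrho\le c_1\delta$ we therefore have
\[
 \big|z+H_w^{-1}\{\Phi_w(z)+e_n(z)\}\big|
 \le C_1(\varrho^2+\overline\epsilon/w)+o(1).
\]
Decrease $c_1$ so that $c_1C_1\le1/2$, and decrease $c$ so that $2C_1c<c_1$. For
every $\varrho\in(2C_1\overline\epsilon/w,\,c_1\delta]$ and all large $n$, the
map inside the norm sends the ball into itself. Brouwer's theorem gives a fixed
point of $F_n$ with $\Delta\le3\varrho$. Letting $\varrho$ decrease to
$2C_1\overline\epsilon/w$ proves (b).

\medskip\noindent\emph{Part (c).}
For small $w$, the set $\{\Delta\le K\}$ is compact in $\Omega_2$ and has
$\pi\le3/4$. Suppose that it contains fixed points of $F$ along a sequence
$w\to0$. By \eqref{eq:key} and continuity of $\beta_G$, the vectors
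$\beta_G(\zeta_2)$ converge to $\beta_G(\xi_1^0)$, which is a nonzero point of
$\R\xi_1^0$. The vectors $\xi_2$ are bounded and are eventually multiples of
$\beta_G(\zeta_2)$, so their distance from $\R\xi_1^0$ tends to zero. This
contradicts $|\xi_2-\xi_2^0|\le K$. Thus, for small $w$, the set contains no
fixed point of $F$, and Lemma~\ref{lem:cont} gives (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:repel}}

\begin{proof}
For all large $n$, the bounded Lipschitz distance between $P_n$ and
$f_{\xi_0}\,d\nu$ is at most $2c$. In this proof, limits refer to $c\to0$. They
are uniform over such $P_n$ and over all $p$, $\gamma$ and $\tau_n$ allowed in the
statement. Put $\xi_0^+=\xi_0+\beta(\xi_0)$.

Every iteration satisfies $\sum_k\pi_k'y_k=\int x\,dP_n$. Moreover,
$\cB^{-1}(\xi_k')$ is obtained by shortening $y_k$ by at most $\tau_n/\pi_k'$.
Since $\gamma$ is the result of an iteration,
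\[
 \Big|\sum_k\pi_k\cB^{-1}(\xi_k)-\int x\,dP_n\Big|\le\tau_n/\pi_{\min}\le c .
\]
Let $\tilde\xi=\sum_k\pi_k\xi_k$. Then
$\sum_k\pi_k|\xi_k-\tilde\xi|\le\spr\gamma\le c$, so
$\cB^{-1}(\tilde\xi)\to m(\xi_0)$. Consequently
\begin{equation}
\label{eq:near}
 \sum_k\pi_k|\xi_k-\xi_0^+|\to0 ,
\end{equation}
and $g_\gamma\to f_{\xi_0^+}$ uniformly on the sphere.

Apart from the penalty, all components are updated by the same map
\[
 \Psi(\xi)=\cB\bigg(\frac{\int x\exp(\xi^Tx)\,dQ}{\int\exp(\xi^Tx)\,dQ}\bigg),
 \qquad dQ=\frac{dP_n}{g_\gamma}.
\]
The measure $Q$ converges weakly to a multiple of
$\exp\{-\beta(\xi_0)^Tx\}\,d\nu$. The argument of $\cB$ is the mean of an
exponential tilt of $Q$, and its Jacobian is the covariance matrix of that tilt.
Hence $\Psi$ converges in $C^1$ on $\{|\xi|\le K\}$ to
\[
 \Psi_0(\xi)=\zeta+\beta(\zeta),\qquad \zeta=\xi-\beta(\xi_0).
\]
In particular, the $|y_k|$ stay bounded away from one. Since
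$\pi_k'\ge e^{-4K}\pi_k$, it follows that
$|\xi_k'-\Psi(\xi_k)|\le C\tau_n/(2\pi_{\min})$ for a constant $C$.

For $\zeta\ne0$, the Jacobian $D\beta(\zeta)$ is symmetric with eigenvalues
$b'(|\zeta|)$ and $b(|\zeta|)/|\zeta|$. It is positive definite by
Lemma~\ref{lem:b}. Put $\zeta_k=\xi_k-\beta(\xi_0)$, and let the pair $j,k$
attain the diameter. By \eqref{eq:near}, for small $c$ some $\zeta_l$ has norm at
least $3|\xi_0|/4$. Therefore
\[
 \max(|\zeta_j|,|\zeta_k|)\ge|\xi_0|/4 ,
\]
since otherwise $|\zeta_l-\zeta_j|>|\xi_0|/2>|\zeta_k-\zeta_j|$. The pairs that
satisfy this inequality and have $|\xi_j|,|\xi_k|\le K$ form a compact set. On
it, the matrix $\int_0^1D\beta(\zeta_j+s(\zeta_k-\zeta_j))\,ds$ is continuous and
positive definite. Its eigenvalues are thus at least $2\lambda$, for some
$\lambda>0$ that does not depend on $c$. By the $C^1$ convergence,
\[
 |\Psi(\xi_j)-\Psi(\xi_k)|\ge(1+\lambda)|\xi_j-\xi_k|
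\]
for small $c$. Taking also $c\le\lambda$ completes the proof.
\end{proof}

\subsection{Technical Lemmas}

From now on we work in the setting of Theorem~\ref{thm:limit}, with
$\alpha=(d-1)/2$. Densities are extended to the closed unit ball by their
defining formulas. Constants in $O(\cdot)$ depend only on $d$, $\xi_*$ and
$\omega$, and all estimates are uniform over the values of $w$ allowed in
case (ii). Put
\[
 \bar m=\int xg_0\,d\nu,\qquad \bar\xi=\cB(\bar m),\qquad L_0=g_0/f_{\bar\xi}.
\]
Thus $L_0$ is the ratio of the true density to its one-component fit.

\begin{lemma}
\label{lem:resid}
In both cases $r>0$. There are a smooth function $R$ and a number
$t_0\in(-1,\omega^T\mu_*)$, not depending on $r$, such that $R(1)=1$, $R'>0$ on
$[t_0,1]$, and
\[
 L_0(x)=1+rR(\omega^Tx)+o(r)\qquad(r\to0)
\]
in the $C^2$ norm on the unit ball. Moreover $\bar\xi\to0$, and $\bar\xi=O(r)$ in
case (i).
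\end{lemma}

\begin{proof}
In case (i), $\bar m=wA(\kappa_*)\mu_*$ and $\bar\xi=d\bar m+O(w^3)$. Hence
$L_0=1+wR_0(\mu_*^Tx)+O(w^2)$ in $C^2$, where
\[
 R_0(t)=\exp\{\kappa_*t-\Lambda(\xi_*)\}-1-dA(\kappa_*)t .
\]
Under $\nu$, the variable $t=\mu_*^Tx$ has mean zero and variance $1/d$. So $R_0$
is orthogonal to $1$ and to $t$, and it must change sign at least twice in
$(-1,1)$. Since $R_0$ is strictly convex, $R_0(1)>0$ and $R_0'(1)>0$. We have
$r=wR_0(1)$, and we take $R=R_0/R_0(1)$ and $t_0$ close to one.

In case (ii), $r>0$ by Lemma~\ref{lem:b}, and $w=o(r)$. Hence
\[
 \bar\xi=\xi_1^0+\beta(\xi_1^0)+O(w)=\xi_1^0-r\omega+o(r).
\]
As $\nabla\Lambda(0)=0$, we have $\Lambda(\bar\xi)-\Lambda(\xi_1^0)=o(r)$.
Therefore $L_0=f_{\xi_1^0}/f_{\bar\xi}+O(w)=1+r\omega^Tx+o(r)$ in $C^2$. We take
$R(t)=t$ and any $t_0\in(-1,\omega^T\mu_*)$.
\end{proof}

\begin{lemma}
\label{lem:gamma}
Let $x$ have density $f_{\kappa\mu}$, and put $Y=\kappa(1-\mu^Tx)$ and
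$M(\kappa)=f_{\kappa\mu}(\mu)$. As $\kappa\to\infty$, every positive moment of
$Y$ stays bounded, and
\[
 EY\to\alpha,\qquad Ee^{-Y}\to2^{-\alpha},\qquad
 E(Ye^{-Y})\to\alpha2^{-\alpha-1},\qquad
 M(\kappa)\sim(2\kappa)^\alpha/C_d .
\]
Moreover, $d\log M/d\log\kappa=\kappa\{1-A(\kappa)\}=EY$.
\end{lemma}

\begin{proof}
The density of $Y$ on $(0,2\kappa)$ is
\[
 \frac{C_dM(\kappa)}{(2\kappa)^\alpha}\,
 \frac{y^{\alpha-1}e^{-y}}{\Gamma(\alpha)}
 \Big(1-\frac{y}{2\kappa}\Big)^{\alpha-1}.
\]
Integrate the last two factors against $y^j$ or $y^je^{-y}$. Dominated
convergence applies on $(0,\kappa)$, and the interval $(\kappa,2\kappa)$
contributes an exponentially small amount. Thus the first factor tends to one,
and the expectations converge to those of the gamma distribution with shape
$\alpha$. The last identity follows from $\log M=\kappa-\Lambda(\kappa\mu)$.
\end{proof}

Write a state as $(\pi,a,\xi)$, where $\pi=\pi_2$, $a=\xi_1$ and
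$\xi=\xi_2=\kappa\mu$. Since $\sum_k\pi_k'y_k=\bar m$, the population map $F$
takes its values in
\[
 \cS=\big\{(\pi,a,\xi):(1-\pi)\cB^{-1}(a)+\pi\cB^{-1}(\xi)=\bar m\big\}.
\]
For small $\pi$ and $r$, this set is the graph of the continuous function
\begin{equation}
\label{eq:slave}
 a(\pi,\xi)=\cB\Big(\frac{\bar m-\pi\cB^{-1}(\xi)}{1-\pi}\Big).
\end{equation}
Define
\[
 u=1/\kappa,\qquad h=2^{-\alpha}\pi M(\kappa),\qquad t=\omega^T\mu .
\]
A prime on a function of the state denotes its value after one application
of $F$.

\begin{lemma}
\label{lem:step}
For states in $\cS$, as $\max(r,u,h)\to0$ and uniformly in $\mu$,
\begin{align}
 \log(\pi'/\pi)&=rR(t)-h+o(r+h),\label{eq:pi}\\
 \log(u'/u)&=\tfrac12(h-u)+o(u+h),\label{eq:u}\\
 \log(h'/h)&=rR(t)-h+\tfrac\alpha2(u-h)+o(r+u+h),\label{eq:h}\\
 t'-t&=u\big\{rR'(t)(1-t^2)+o(r)+O(h|\bar\xi|)\big\}.\label{eq:t}
\end{align}
\end{lemma}

\begin{proof}
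Let $E$ denote expectation under $f_\xi$, and let $L=g_0/g_\gamma$. Then
$\pi'/\pi=EL$, and the new resultant is $y=E(xL)/EL$. Let $\Pi$ be the orthogonal
projection onto $\mu^\perp$ and put $x_\perp=\Pi x$. On the sphere,
\[
 x-\mu=x_\perp-uY\mu,\qquad |x-\mu|^2=2uY,\qquad E(x_\perp\mid Y)=0 .
\]

\medskip\noindent\emph{The weight.}
Lemma~\ref{lem:gamma} gives $\pi=o(h)$, and \eqref{eq:slave} gives
$a-\bar\xi=O(\pi)$. Also $\pi f_\xi=2^\alpha he^{-Y}$, and $f_{\bar\xi}\to1$
uniformly. With $q=g_\gamma/f_{\bar\xi}$, we obtain uniformly on the ball
\[
 q=1+2^\alpha he^{-Y}+o(h),\qquad L=L_0/q=L_0-2^\alpha he^{-Y}+o(h).
\]
By Lemma~\ref{lem:resid} and Taylor's theorem, on the sphere
\[
 L_0(x)=L_0(\mu)+\nabla L_0(\mu)^Tx_\perp+O(ruY).
\]
The linear term has conditional mean zero given $Y$. Lemma~\ref{lem:gamma} now
gives
\begin{equation}
\label{eq:moments}
 EL=L_0(\mu)-h+O(ru)+o(h),\qquad
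 \frac{E(YL)}{EY}=L_0(\mu)-\frac h2+O(ru)+o(h).
\end{equation}
Since $L_0(\mu)=1+rR(t)+o(r)$, this proves \eqref{eq:pi}.

\medskip\noindent\emph{The direction.}
The vector $\cB^{-1}(\xi)$ is parallel to $\mu$, and $\cB$ multiplies its
argument by a smooth scalar function. So \eqref{eq:slave} gives
$\Pi(a-\bar\xi)=O(\pi|\bar m|)=O(h|\bar\xi|)$. As $\Pi\xi=0$,
\[
 \Pi\nabla q=(1-\pi)\frac{f_a}{f_{\bar\xi}}\,\Pi(a-\bar\xi)
 -\frac{\pi f_\xi}{f_{\bar\xi}}\,\Pi\bar\xi=O(h|\bar\xi|).
\]
Hence, for $z$ in the ball,
\[
 \Pi\nabla L(z)=rR'(\omega^Tz)\Pi\omega+o(r)+O(h|\bar\xi|).
\]
The reflected point $x^-=x-2x_\perp$ has the same law as $x$. The segment from
$x^-$ to $x$ is orthogonal to $\mu$ and lies within distance $|x-\mu|$ of $\mu$.
Integrating along it, we find
\[
 \tfrac12\{L(x)-L(x^-)\}
 =x_\perp^T\big\{rR'(t)\Pi\omega+O(r|x-\mu|)+o(r)+O(h|\bar\xi|)\big\}.
\]
We multiply by $x_\perp$ and take expectations. The left side becomes
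$E(x_\perp L)$. By rotational symmetry and Lemma~\ref{lem:gamma},
$E(x_\perp x_\perp^T)=(1+o(1))u\Pi$ and $E|x-\mu|^3=O(u^{3/2})$. Therefore
\begin{equation}
\label{eq:perp}
 \Pi y=u\big\{rR'(t)\Pi\omega+o(r)+O(h|\bar\xi|)\big\}.
\end{equation}
Since $\mu^Ty\to1$, we have $\mu'=y/|y|=\mu+\Pi y+o(|\Pi y|)$. Taking the inner
product with $\omega$, and using $\omega^T\Pi\omega=1-t^2$, proves \eqref{eq:t}.

\medskip\noindent\emph{The concentration.}
We have $1-\mu^Ty=uE(YL)/EL$ and $1-A(\kappa)=uEY\sim\alpha u$. By
\eqref{eq:perp}, $|y|-\mu^Ty=O(|\Pi y|^2)=o(u^2)$. Together with
\eqref{eq:moments}, this yields
\[
 \frac{1-|y|}{1-A(\kappa)}=1+\frac h2+o(u+h).
\]
The derivative of $\log B(\rho)$ with respect to $\log(1-\rho)$ tends to $-1$ as
$\rho\to1$. So
\[
 \log\kappa'=\log B(|y|)=\log B(A(\kappa))-\frac h2+o(u+h).
\]
By Lemma~\ref{lem:b}, $B(A(\kappa))=\kappa\{1+u/2+o(u)\}$, which proves
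\eqref{eq:u}. Finally, Lemma~\ref{lem:gamma} gives
$\log(h'/h)=\log(\pi'/\pi)+(\alpha+o(1))\log(\kappa'/\kappa)$, and
\eqref{eq:h} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

\begin{proof}
We follow the orbit of $\gamma_0$ under $F$ into a trapping region, and then
transfer the conclusion to $F_n$. Limits in Steps 1--4 refer to $r\to0$.

\medskip\noindent\emph{Step 1: the concentration becomes large.}
Define $\kappa^{(0)}=\kappa_*$ and $\kappa^{(j+1)}=\kappa^{(j)}+b(\kappa^{(j)})$.
By Lemma~\ref{lem:b}, $\kappa^{(j)}\ge\kappa_*+jb(\kappa_*)$, which tends to
infinity with $j$. For each fixed $j$, the $j$th iterate satisfies
\[
 \pi/w\to1,\qquad a\to0,\qquad \xi\to\kappa^{(j)}\mu_* .
\]
This follows by induction: these limits imply $g_0/g_\gamma\to1$ uniformly, and
\eqref{eq:em} then gives them for $j+1$. In particular, $h\to0$ at each fixed
iterate. Letting $j_0=j_0(r)\ge1$ tend to infinity slowly enough, we obtain an
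iterate in $\cS$ at which
\[
 u+h=o(1),\qquad \kappa\le1/r,\qquad \pi\le2w,\qquad t>t_0 .
\]
In Steps 2--4 we consider the orbit from this iterate onwards.

\medskip\noindent\emph{Step 2: $u$ and $h$ fall to order $r$.}
Let $W=\alpha u+h$. By \eqref{eq:u} and \eqref{eq:h}, as $\max(r,W)\to0$,
\[
 W'-W=-\tfrac\alpha2(u-h)^2-h^2+rR(t)h+o\big((r+W)^2\big).
\]
The quadratic form $\frac\alpha2(u-h)^2+h^2$ is positive definite. So there are
constants $c_1>0$ and $C_1\ge\alpha+1$ such that, whenever $r$ and $W$ are small,
\[
 W'\le2W,\qquad\text{and}\qquad W'\le W-c_1W^2\quad\text{if }W\ge C_1r .
\]
By induction, $W$ never exceeds the larger of $2C_1r$ and its value at time
$j_0$. Thus $W=o(1)$ uniformly along the orbit, and Lemma~\ref{lem:step} applies
at every step. While $W\ge C_1r$, the reciprocal $1/W$ increases by at least
$c_1$ per step. After $O(1/r)$ steps, therefore, $W\le2C_1r$ holds permanently.

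At every step, \eqref{eq:pi} and \eqref{eq:u} also give, for a constant $C_2$,
\begin{equation}
\label{eq:growth}
 \log(\pi'/\pi)\le C_2r,\qquad \kappa'\le\kappa+1 .
\end{equation}
During the first $O(1/r)$ steps we thus have $\pi=O(w)$ and $\kappa=O(1/r)$, so
$h=O(wr^{-\alpha})$. In case (ii), where $w\le r^{1+\alpha}$, it follows that
$h=O(r)$ along the whole orbit. In case (i) we have $h=o(1)$ and
$\bar\xi=O(r)$. In both cases $h|\bar\xi|=o(r)$, and \eqref{eq:t} becomes
\begin{equation}
\label{eq:t2}
 t'-t=ru\{R'(t)(1-t^2)+o(1)\}.
\end{equation}
The same formula holds at every state of $\cS$ with $W\le2C_1r$.

\medskip\noindent\emph{Step 3: the direction approaches $\omega$.}
Fix $\vartheta\in(0,1-t_0)$. For small $r$, equation \eqref{eq:t2} gives
$|t'-t|<\vartheta/2$. It also gives $t'-t\ge c_\vartheta ru$ for
$t\in[t_0,1-\vartheta/2]$, with a constant $c_\vartheta>0$. By
\eqref{eq:growth}, the sum of $u$ along the orbit diverges. Hence the orbit
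reaches $t>1-\vartheta/2$. Moreover, wherever \eqref{eq:t2} holds,
\begin{equation}
\label{eq:cap}
 t\ge1-\vartheta\quad\text{implies}\quad t'>1-\vartheta .
\end{equation}
The orbit therefore eventually remains in
\[
 \cS_1=\{\gamma\in\cS: W\le2C_1r,\ t\ge1-\vartheta\}.
\]

\medskip\noindent\emph{Step 4: a trapping region.}
Put $\tilde u=u/r$, $\tilde h=h/r$ and
\[
 V=\alpha\varphi(\tilde u)+\varphi(\tilde h),\qquad \varphi(z)=z-1-\log z .
\]
On $\cS_1$, both $\tilde u$ and $\tilde h$ are bounded above, and
$R(t)=1+O(\vartheta)$. For $|s|\le1$ we have
$\varphi(ze^s)-\varphi(z)=(z-1)s+O(zs^2)$. So \eqref{eq:u} and \eqref{eq:h} give,
uniformly on $\cS_1$,
\begin{equation}
\label{eq:lyap}
 V'-V=-r\Big\{\tfrac\alpha2(\tilde u-\tilde h)^2+(\tilde h-1)^2
 +O(\vartheta)+o(1)\Big\}.
\end{equation}

We choose the constants in the following order. First take $v>0$ so small that
$V\le v$ implies
\begin{equation}
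\label{eq:close}
 \tilde u,\tilde h\le2,\qquad |1/\tilde u-1|<\eta,\qquad
 |\tilde h\tilde u^\alpha-1|<\eta/2 .
\end{equation}
On $\{V\ge v/2\}$, the sum of the two square terms in \eqref{eq:lyap} is at least
some $2c_v>0$. Next take $\vartheta<\eta^2/2$, and then $r$, so small that the
two error terms in \eqref{eq:lyap} total at most $c_v$ in absolute value and
$c_vr<v/2$. Then on $\cS_1$,
\[
 V'\le V-c_vr\quad\text{if }V\ge v/2,\qquad\quad V'<v\quad\text{if }V<v/2 .
\]
It follows that some iterate $F^T(\gamma_0)$ satisfies $V<v$ and
$t>1-\vartheta$. The compact set
\[
 \cT_0=\{\gamma\in\cS:V\le v,\ t\ge1-\vartheta\}
\]
lies in $\cS_1$, because $C_1\ge\alpha+1$. By the preceding inequalities and
\eqref{eq:cap}, $F$ maps it into $\{V<v,\ t>1-\vartheta\}$.

By Lemma~\ref{lem:gamma}, $\pi=(1+o(1))C_dr^{1+\alpha}\tilde h\tilde u^\alpha$
on $\{V\le v\}$. Also $|\mu-\omega|^2=2(1-t)$. In view of \eqref{eq:close}, for
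small $r$ the three inequalities of the theorem hold at every state with
$V\le v$ and $t\ge1-\vartheta$.

\medskip\noindent\emph{Step 5: from the population to the sample.}
Now fix $\gamma_0$, with $r$ as small as required above. For $\sigma>0$ consider
the compact set
\[
 \cT=\{(\pi,a,\xi):V\le v,\ t\ge1-\vartheta,\ |a-a(\pi,\xi)|\le\sigma\}.
\]
For small $\sigma$, uniform continuity shows that $F$ maps $\cT$ into
$\{V<v,\ t>1-\vartheta\}$. Since $F$ takes its values in $\cS$, the compact set
$F(\cT)$ lies in the interior of $\cT$. So does the point $F^T(\gamma_0)$.

By Lemma~\ref{lem:cont}, there are a weakly open neighbourhood $\mathcal U$ of
$P_0$, a number $\tau_0>0$ and an open neighbourhood $\cN$ of $\gamma_0$ such
that
\[
 F_{P,\tau}(\cT)\subset\cT,\qquad F_{P,\tau}^T(\cN)\subset\cT
 \qquad\text{for all }P\in\mathcal U\text{ and }\tau\le\tau_0 .
\]
Shrink $\cN$ so that every mixture in $\cN$ has its distribution in $\mathcal U$.
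For data from any such mixture, almost surely $P_n\in\mathcal U$ and
$\tau_n\le\tau_0$ for all large $n$. Every run started in $\cN$ then lies in
$\cT$ from iteration $T$ onwards, which proves the theorem.
\end{proof}

\end{document}
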